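\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\gr}{Gr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\argmin}{argmin}

\title{A short convergence proof for penalty schemes with inertial effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We give a short proof of the convergence theorem of Bo\c{t} and Csetnek for their inertial forward-backward-forward penalty algorithm. A linear change of variables cancels the inertial term and leads to a one-step Fej\'er inequality for a sum of two squares. Summing this inequality yields all three assertions of the theorem: square summability of the steps, weak ergodic convergence, and strong convergence under strong monotonicity. No result on second-order difference inequalities is needed. The argument also admits larger inertial parameters, and it requires neither their monotonicity nor square summable step sizes.

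\section{Introduction and preliminaries}\label{sec1}

The penalty methods considered here go back to Attouch and Czarnecki \cite{AC}. They address inclusions $0\in Ax+N_M(x)$, with $A$ maximally monotone and $M$ the set of minimizers of a convex function $\Psi$, by replacing the normal cone $N_M$ with increasingly large multiples of the (sub)gradient of $\Psi$. Convergence of the resulting algorithms rests on a summability condition that links the step sizes, the penalty parameters and the conjugate of $\Psi$ (see \cite{ACP}).

Bo\c{t} and Csetnek \cite{BC14} extended this approach to
\begin{equation}\label{incl}
0\in Ax+Dx+N_M(x),\qquad M=\zer B,
\end{equation}
with $B$ and $D$ monotone and Lipschitz continuous. They used Tseng's splitting \cite{Tseng} and expressed the summability condition through the Fitzpatrick function of $B$. In \cite{BC17} they added an inertial term $\alpha_n(x_n-x_{n-1})$. The main result of that paper, \cite[Theorem 10]{BC17}, gives weak ergodic convergence to a solution of \eqref{incl}, and strong convergence when $A$ is strongly monotone. Later contributions, such as \cite{BN,QPS,BCCH}, treat different algorithms, and we know of no other proof of this theorem.

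The proof in \cite{BC17} follows the method of Alvarez and Attouch \cite{AA}. It starts from a second-order difference inequality for $\|x_n-u\|^2$ and passes to the energy
\[
\|x_n-u\|^2-\alpha_n\|x_{n-1}-u\|^2+2\alpha_n\|x_n-x_{n-1}\|^2 .
\]
A geometric recursion controls the negative term and shows that the steps are square summable. This information is fed back into the difference inequality, to which a lemma from \cite{AA} is applied. The ergodic statement is obtained through an auxiliary sequence of averages, and strong convergence takes a second application of the lemma. The recent analysis in \cite{QPS} also uses an energy of this type, together with a separate lemma on real sequences.

Our aim is to avoid these stages by removing the inertial term before making any estimate. If $t_n=1+\alpha_nt_{n+1}$, then the points $y_n=x_{n-1}+t_n(x_n-x_{n-1})$ satisfy
\[
y_n-y_{n+1}\in t_{n+1}\lambda_n(A+D+\beta_nB)p_n,
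\]
where $p_n$ is the output of the resolvent step. This is the inclusion satisfied by the noninertial method, with a rescaled step size. Expanding $\|y_n-u\|^2$ gives one first-order inequality for a nonnegative quantity (Lemma \ref{key}), from which the whole theorem follows (Theorem \ref{main}). The complete proof is in Section \ref{sec2}. Sections \ref{sec3} and \ref{sec4} only record what it gives for the applications considered in \cite{BC17}.

The ingredients have earlier sources. The sequences $t_n$ and $y_n$ are those used by Attouch and Cabot \cite{ACa} for inertial forward-backward methods in convex minimization, in the tradition of Nesterov's acceleration; the weights $t_n$ appear for monotone operators in \cite{ACb}. For constant $\alpha_n$, the same shift is used for the heavy-ball method in \cite{GFJ}. Reading Tseng's step as an inclusion with a relative error bound is due to Solodov and Svaiter \cite{SS} (see \cite{BC15} for an inertial version). The estimate of the penalty term comes from \cite{BC14}, and the closing argument on cluster points is that of Opial \cite{Opial} and Passty \cite{Passty}. Our contribution is the observation that the shift perturbs the relative error bound by an amount that can be absorbed, so that the noninertial argument suffices. All these steps are proved below.

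We now fix the notation. Let $\cH$ be a real Hilbert space. The graph, range and set of zeros of $A:\cH\rightrightarrows\cH$ are written $\gr A$, $\ran A$ and $\zer A$. For $\gamma\geq0$, we call $A$ \emph{$\gamma$-monotone} if $\langle x-y,v-w\rangle\geq\gamma\|x-y\|^2$ whenever $(x,v),(y,w)\in\gr A$. Thus $\gamma=0$ means monotone and $\gamma>0$ means strongly monotone. The \emph{resolvent} $J_A=(\id+A)^{-1}$ of a maximally monotone operator is single-valued and defined on all of $\cH$.

A nonempty closed convex set $M$ has \emph{support function} $\sigma_M(q)=\sup_{y\in M}\langle y,q\rangle$. Its \emph{normal cone} is described by: $q\in N_M(u)$ if and only if $u\in M$ and $\sigma_M(q)=\langle u,q\rangle$. The \emph{Fitzpatrick function} of a monotone operator $B:\cH\to\cH$ is
\[
\varphi_B(u,q)=\sup_{y\in\cH}\{\langle u-y,By\rangle+\langle y,q\rangle\}.
\]

Besides weak sequential compactness of closed balls, the proof uses two textbook facts.
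\begin{itemize}
\item[(F1)] The sum of a maximally monotone operator and a monotone Lipschitz continuous operator defined on $\cH$ is maximally monotone (see \cite[Corollaries 20.25 and 24.4]{BaCo}).
\item[(F2)] If $\lambda_n>0$, $\tau_n:=\sum_{k=1}^n\lambda_k\to+\infty$ and $a_n\to a$ in $\R$, then $\tau_n^{-1}\sum_{k=1}^n\lambda_ka_k\to a$.
\end{itemize}

\section{The inertial forward-backward-forward penalty algorithm}\label{sec2}

The problem and the algorithm are those of \cite{BC17}.

\begin{problem}\label{pb}
Let $A:\cH\rightrightarrows\cH$ be maximally monotone. Let $D,B:\cH\to\cH$ be monotone and Lipschitz continuous, with constants $\eta^{-1}$ and $\mu^{-1}$ respectively ($\eta,\mu>0$), and let $M=\zer B$ be nonempty. Find a zero of
\[
T:=A+D+N_M .
\]
\end{problem}

\begin{algorithm}\label{alg}
Given $x_0,x_1\in\cH$ and parameters $\lambda_n>0$, $\beta_n>0$, $\alpha_n\geq0$, compute for $n\geq1$
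\begin{align*}
p_n&=J_{\lambda_nA}\big(x_n-\lambda_nDx_n-\lambda_n\beta_nBx_n+\alpha_n(x_n-x_{n-1})\big),\\
x_{n+1}&=p_n+\lambda_n(Dx_n-Dp_n)+\lambda_n\beta_n(Bx_n-Bp_n).
\end{align*}
\end{algorithm}

For $n\geq1$ and $q\in\ran N_M$ we write
\[
r_n=\|x_n-p_n\|,\qquad
\varepsilon_n(q)=\lambda_n\beta_n\left[\sup_{u\in M}\varphi_B\Big(u,\frac q{\beta_n}\Big)-\sigma_M\Big(\frac q{\beta_n}\Big)\right].
\]
Restricting the supremum that defines $\varphi_B$ to $y\in M$ shows that $\varepsilon_n(q)\geq0$.

Our condition on the parameters is that, for some $n_0\geq1$ and $\alpha,\rho\geq0$,
\begin{equation}\label{P}
3\alpha+(1+\alpha)\rho<1,\qquad\text{and}\qquad
\alpha_n\leq\alpha,\quad \frac{\lambda_n\beta_n}{\mu}+\frac{\lambda_n}{\eta}\leq\rho\quad\forall n\geq n_0 .
\end{equation}
It is weaker than the condition in \cite{BC17} (see Remark \ref{compare}). With $\theta:=\alpha(1+\rho)/(1-\alpha)$, the first inequality in \eqref{P} reads $\rho+\theta<1-\theta$. Hence $0\leq\theta<1/2$ and
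\[
c:=(1-\theta)^2-(\rho+\theta)^2>0 .
\]

The change of variables is
\[
t_n:=1+\alpha_n+\alpha_n\alpha_{n+1}+\alpha_n\alpha_{n+1}\alpha_{n+2}+\cdots,\qquad
y_n:=x_n+(t_n-1)(x_n-x_{n-1}).
\]
By comparison with the geometric series, every $t_n$ is finite and $0\leq t_n-1\leq\alpha/(1-\alpha)$ for $n\geq n_0$. Since $t_n-1=\alpha_nt_{n+1}$ and $y_{n+1}=x_n+t_{n+1}(x_{n+1}-x_n)$, we have
\begin{equation}\label{shift}
y_n-y_{n+1}=t_{n+1}\big(x_n+\alpha_n(x_n-x_{n-1})-x_{n+1}\big).
\end{equation}
The new points stay close to the old ones. Indeed, the second line of the algorithm gives the first of the following bounds, and each of them implies the next:
\begin{equation}\label{close}
\|x_{n+1}-p_n\|\leq\rho r_n,\quad
\|x_{n+1}-x_n\|\leq(1+\rho)r_n,\quad
\|y_{n+1}-x_{n+1}\|\leq\theta r_n\quad\forall n\geq n_0 .
\end{equation}

\begin{lemma}\label{key}
Assume \eqref{P} and let $A$ be $\gamma$-monotone, $\gamma\geq0$. Given $(u,w)\in\gr T$, choose $q\in N_M(u)$ with $w-q\in(A+D)u$ and set
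\[
E_n:=\|y_n-u\|^2+\theta(1-\theta)r_{n-1}^2 .
\]
Then, for all $n>n_0$,
\begin{equation}\label{fejer}
E_{n+1}+cr_n^2+2t_{n+1}\lambda_n\big(\langle p_n-u,w\rangle+\gamma\|p_n-u\|^2\big)\leq E_n+2t_{n+1}\varepsilon_n(q).
\end{equation}
\end{lemma}

\begin{proof}
The two lines of the algorithm combine to $x_n+\alpha_n(x_n-x_{n-1})-x_{n+1}\in\lambda_n(A+D+\beta_nB)p_n$. By \eqref{shift}, there is therefore $w_n\in(A+D)p_n$ with
\[
y_n-y_{n+1}=t_{n+1}\lambda_n(w_n+\beta_nBp_n).
\]
We have
\[
\langle p_n-u,w_n+q\rangle\geq\langle p_n-u,w\rangle+\gamma\|p_n-u\|^2
\quad\text{and}\quad
\lambda_n\langle p_n-u,\beta_nBp_n-q\rangle\geq-\varepsilon_n(q).
\]
The first inequality is the $\gamma$-monotonicity of $A+D$. For the second, take $y=p_n$ in the definition of $\varphi_B(u,q/\beta_n)$ and use $\sigma_M(q/\beta_n)=\langle u,q/\beta_n\rangle$. Together they give
\begin{equation}\label{mono}
\langle p_n-u,y_n-y_{n+1}\rangle\geq t_{n+1}\lambda_n\big(\langle p_n-u,w\rangle+\gamma\|p_n-u\|^2\big)-t_{n+1}\varepsilon_n(q).
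\end{equation}

Next, \eqref{close} and the triangle inequality yield
\[
\|y_{n+1}-p_n\|\leq(\rho+\theta)r_n\qquad\text{and}\qquad r_n\leq\|y_n-p_n\|+\theta r_{n-1}.
\]
By convexity of the square, the latter implies $r_n^2\leq\frac1{1-\theta}\|y_n-p_n\|^2+\theta r_{n-1}^2$. Expanding $\|y_n-u\|^2$ and $\|y_{n+1}-u\|^2$ around $p_n$, we obtain
\begin{align*}
E_n-E_{n+1}&-2\langle p_n-u,y_n-y_{n+1}\rangle\\
&=\big[\|y_n-p_n\|^2+\theta(1-\theta)r_{n-1}^2\big]-\|y_{n+1}-p_n\|^2-\theta(1-\theta)r_n^2\\
&\geq(1-\theta)r_n^2-(\rho+\theta)^2r_n^2-\theta(1-\theta)r_n^2=cr_n^2 .
\end{align*}
Inserting \eqref{mono} proves \eqref{fejer}.
\end{proof}

The remaining hypotheses are
\[
(H)\ \left\{
\begin{array}{ll}
(i)& A+N_M\text{ is maximally monotone and }\zer T\neq\emptyset;\\[2pt]
(ii)& \sum_{n\geq1}\varepsilon_n(q)<+\infty\text{ for each }q\in\ran N_M;\\[2pt]
(iii)& \sum_{n\geq1}\lambda_n=+\infty.
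\end{array}\right.
\]

\begin{theorem}\label{main}
Consider Algorithm \ref{alg} under $(H)$ and \eqref{P}, and put $z_n=\tau_n^{-1}\sum_{k=1}^n\lambda_kx_k$, where $\tau_n=\sum_{k=1}^n\lambda_k$. Then:
\begin{enumerate}
\item[(i)] the series $\sum_{n\geq0}\|x_{n+1}-x_n\|^2$ and $\sum_{n\geq1}\|x_n-p_n\|^2$ converge;
\item[(ii)] if $(\alpha_n)_{n\geq1}$ converges, in particular if it is nondecreasing, then $(z_n)_{n\geq1}$ converges weakly to a zero of $T$;
\item[(iii)] if $A$ is strongly monotone, then $T$ has exactly one zero, and both $(x_n)_{n\geq0}$ and $(p_n)_{n\geq1}$ converge strongly to it.
\end{enumerate}
\end{theorem}

\begin{remark}\label{compare}
Theorem \ref{main} contains \cite[Theorem 10]{BC17}. The same conclusions are drawn there from $(H)$ and the following assumptions: $(\lambda_n)_{n\geq1}\in\ell^2$, $(\alpha_n)_{n\geq1}$ is nondecreasing and, for some $n_0\geq1$, $\alpha\geq0$ and $\sigma>0$,
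\[
\alpha_n\leq\alpha,\qquad
5\alpha+2\sigma+(1+4\alpha+2\sigma)\Big(\frac{\lambda_n\beta_n}{\mu}+\frac{\lambda_n}{\eta}\Big)^2\leq1\qquad\forall n\geq n_0 .
\]
With $\rho:=\sup_{n\geq n_0}(\lambda_n\beta_n/\mu+\lambda_n/\eta)$ these inequalities imply \eqref{P}, because
\[
(1+\rho)\big(1-3\alpha-(1+\alpha)\rho\big)=\big[1-5\alpha-(1+4\alpha)\rho^2\big]+\alpha\big[2(1-\rho)^2+\rho^2\big]\geq2\sigma>0 .
\]
As $\rho\to0$, the bound on $\alpha$ in \cite{BC17} tends to $1/5$. The bound in \eqref{P} tends to $1/3$, the value obtained in \cite{AA} for the inertial proximal point method.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Since $E_n\geq0$, $(t_n)$ is bounded and $(\varepsilon_n(q))$ is summable, summing \eqref{fejer} shows that, for every $(u,w)\in\gr T$,
\begin{equation}\label{sum}
\sup_{N\geq1}\ \sum_{n=1}^N\Big[cr_n^2+2t_{n+1}\lambda_n\big(\langle p_n-u,w\rangle+\gamma\|p_n-u\|^2\big)\Big]<+\infty .
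\end{equation}
We take $\gamma=0$ in (i) and (ii).

(i) Let $u\in\zer T$ and $w=0$. Then \eqref{sum} gives $\sum_nr_n^2<+\infty$, and (i) follows from \eqref{close}. Moreover, by \eqref{fejer} the nonnegative sequence $E_n+2\sum_{k\geq n}t_{k+1}\varepsilon_k(q)$ is nonincreasing for $n>n_0$, so $(E_n)$ converges. As $r_n\to0$ and $y_n-x_n\to0$, we conclude that
\begin{equation}\label{lim}
\|x_n-u\|\text{ and }\|p_n-u\|\text{ have a common finite limit, for each }u\in\zer T.
\end{equation}
In particular, $(x_n)$, $(p_n)$ and $(z_n)$ are bounded.

(ii) If $\alpha_n\to\bar\alpha$, then $t_n\to t:=1/(1-\bar\alpha)$ by dominated convergence in the series defining $t_n$. Fix $(u,w)\in\gr T$. Then $\delta_n:=t\langle x_n-u,w\rangle-t_{n+1}\langle p_n-u,w\rangle\to0$, and
\[
t\langle z_N-u,w\rangle=\frac1{\tau_N}\sum_{n=1}^Nt_{n+1}\lambda_n\langle p_n-u,w\rangle+\frac1{\tau_N}\sum_{n=1}^N\lambda_n\delta_n .
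\]
By \eqref{sum} and (F2), the upper limit of the right-hand side is at most $0$. Thus each weak sequential cluster point $z$ of $(z_n)$ satisfies $\langle u-z,w\rangle\geq0$ for all $(u,w)\in\gr T$. Since $T$ is maximally monotone by (F1), this means that $z\in\zer T$.

If $z$ and $z'$ are two such cluster points, then
\[
2\langle x_n,z-z'\rangle=\|x_n-z'\|^2-\|x_n-z\|^2+\|z\|^2-\|z'\|^2
\]
converges by \eqref{lim}. By (F2), $\langle z_n,z-z'\rangle$ converges too. Hence $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. The bounded sequence $(z_n)$ therefore converges weakly to a zero of $T$.

(iii) Let $u\in\zer T$. With $w=0$ and $\gamma>0$, \eqref{sum} gives $\sum_n\lambda_n\|p_n-u\|^2<+\infty$. Since $\sum_n\lambda_n=+\infty$, the limit in \eqref{lim} is $0$. So $x_n\to u$ and $p_n\to u$, which also shows that $u$ is the only zero of $T$.
\end{proof}

\section{The inertial primal-dual penalty algorithm}\label{sec3}

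The product space reduction of \cite[Section 3]{BC17}, which builds on \cite{CP}, carries the weaker assumptions over to inclusions with parallel sums $B_i\,\Box\,D_i=(B_i^{-1}+D_i^{-1})^{-1}$.

\begin{problem}\label{pb2}
Take $A$, $B$, $M$ as in Problem \ref{pb}, and let $C:\cH\to\cH$ be monotone and $\nu$-Lipschitz continuous. For $i=1,\dots,m$, let $L_i$ be a bounded linear operator from $\cH$ to a real Hilbert space $\cG_i$. Let $B_i$, $D_i$ be operators on $\cG_i$ such that $B_i$ is maximally monotone and $D_i^{-1}:\cG_i\to\cG_i$ is monotone and $\nu_i$-Lipschitz continuous. Find $x$ with
\begin{equation}\label{incl2}
0\in Ax+\sum_{i=1}^mL_i^*(B_i\,\Box\,D_i)(L_ix)+Cx+N_M(x).
\end{equation}
\end{problem}

The primal-dual method \cite[Algorithm 13]{BC17} is Algorithm \ref{alg} on $\cH\times\cG$, where $\cG=\cG_1\times\dots\times\cG_m$, applied to
\begin{gather*}
\widetilde A(x,v)=Ax\times B_1^{-1}v_1\times\dots\times B_m^{-1}v_m,\qquad \widetilde B(x,v)=(Bx,0),\\
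\widetilde D(x,v)=\Big(Cx+\sum_{i=1}^mL_i^*v_i,\ D_1^{-1}v_1-L_1x,\ \dots,\ D_m^{-1}v_m-L_mx\Big).
\end{gather*}
Let $x_n$ be the $\cH$-component of its $n$-th iterate, and define $z_n$ as before.

\begin{theorem}\label{pd}
Suppose that $A+N_M$ is maximally monotone, \eqref{incl2} has a solution, parts (ii) and (iii) of $(H)$ hold, and \eqref{P} holds with
\[
\eta^{-1}=\max\{\nu,\nu_1,\dots,\nu_m\}+\Big(\sum_{i=1}^m\|L_i\|^2\Big)^{1/2}.
\]
If $(\alpha_n)$ converges, then $(z_n)$ converges weakly to a solution of \eqref{incl2}. If $A$ and all $B_i^{-1}$ are strongly monotone, then the solution is unique and $(x_n)$ converges strongly to it.
\end{theorem}

\begin{proof}
The operator $\widetilde D$ is the sum of the monotone operator $C\times D_1^{-1}\times\dots\times D_m^{-1}$ and a skew linear operator of norm at most $(\sum_i\|L_i\|^2)^{1/2}$. It is thus monotone and $\eta^{-1}$-Lipschitz continuous. For $\widetilde M=\zer\widetilde B=M\times\cG$ we have $N_{\widetilde M}(x,v)=N_M(x)\times\{0\}$. Hence $\widetilde A$ and $\widetilde A+N_{\widetilde M}$ are maximally monotone, being products of such operators. The numbers $\varepsilon_n$ are unchanged, because $\varphi_{\widetilde B}((u,v),(q,0))=\varphi_B(u,q)$ and $\sigma_{\widetilde M}(q,0)=\sigma_M(q)$. Finally, $v_i\in(B_i\,\Box\,D_i)(L_ix)$ means $0\in B_i^{-1}v_i+D_i^{-1}v_i-L_ix$, so the solutions of \eqref{incl2} are exactly the $\cH$-components of the zeros of $\widetilde A+\widetilde D+N_{\widetilde M}$. Theorem \ref{main} now applies.
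\end{proof}

\section{Convex minimization problems}\label{sec4}

As in \cite[Section 4]{BC17}, Theorem \ref{pd} specializes to
\begin{equation}\label{opt}
\inf_{x\in\argmin\Psi}\Big\{f(x)+\sum_{i=1}^m(g_i\,\Box\,l_i)(L_ix)+h(x)\Big\},
\end{equation}
where $\Box$ now denotes infimal convolution. Here $f$, $g_i$, $l_i$ are proper, convex and lower semicontinuous, and $l_i$ is $\nu_i^{-1}$-strongly convex. The functions $h$ and $\Psi$ are convex, their gradients are Lipschitz continuous with constants $\nu$ and $\mu^{-1}$, and $\Psi$ attains its minimum value $0$.

Take $A=\partial f$, $C=\nabla h$, $B_i=\partial g_i$, $D_i=\partial l_i$ and $B=\nabla\Psi$. Adding subgradient inequalities shows that each solution of \eqref{incl2} solves \eqref{opt}. For $u\in M=\argmin\Psi$, convexity gives $\langle u-y,\nabla\Psi(y)\rangle\leq-\Psi(y)$, so $\varphi_B(u,\cdot)$ is bounded above by the conjugate $\Psi^*$. Part (ii) of $(H)$ therefore follows from the condition of \cite{ACP},
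\[
\sum_{n\geq1}\lambda_n\beta_n\left[\Psi^*\Big(\frac q{\beta_n}\Big)-\sigma_M\Big(\frac q{\beta_n}\Big)\right]<+\infty\qquad\forall q\in\ran N_M .
\]
Assume this condition and the other hypotheses of Theorem \ref{pd}, including solvability of \eqref{incl2}. Then $(z_n)$ converges weakly to a minimizer of \eqref{opt} whenever $(\alpha_n)$ converges. If $f$ and all $g_i^*$ are strongly convex, then $(x_n)$ converges strongly to the unique minimizer.

\begin{thebibliography}{99}

\bibitem{AA} F. Alvarez, H. Attouch, \emph{An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping}, Set-Valued Anal. 9 (2001), 3--11.

\bibitem{ACa} H. Attouch, A. Cabot, \emph{Convergence rates of inertial forward-backward algorithms}, SIAM J. Optim. 28 (2018), 849--874.

\bibitem{ACb} H. Attouch, A. Cabot, \emph{Convergence of a relaxed inertial proximal algorithm for maximally monotone operators}, Math. Program. 184 (2020), 243--287.

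\bibitem{AC} H. Attouch, M.-O. Czarnecki, \emph{Asymptotic behavior of coupled dynamical systems with multiscale aspects}, J. Differential Equations 248 (2010), 1315--1344.

\bibitem{ACP} H. Attouch, M.-O. Czarnecki, J. Peypouquet, \emph{Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities}, SIAM J. Optim. 21 (2011), 1251--1274.

\bibitem{BaCo} H.H. Bauschke, P.L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, New York, 2011.

\bibitem{BCCH} R.I. Bo\c{t}, E. Chenchene, E.R. Csetnek, D.A. Hulett, \emph{Fast diagonal methods for hierarchical variational inequalities}, arXiv:2612.45819.

\bibitem{BC14} R.I. Bo\c{t}, E.R. Csetnek, \emph{Forward-backward and Tseng's type penalty schemes for monotone inclusion problems}, Set-Valued Var. Anal. 22 (2014), 313--331.

\bibitem{BC15} R.I. Bo\c{t}, E.R. Csetnek, \emph{A hybrid proximal-extragradient algorithm with inertial effects}, arXiv:1407.0214.

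\bibitem{BC17} R.I. Bo\c{t}, E.R. Csetnek, \emph{Penalty schemes with inertial effects for monotone inclusion problems}, Optimization 66 (2017), 965--982. Statement numbers refer to arXiv:1512.04428.

\bibitem{BN} R.I. Bo\c{t}, D.-K. Nguyen, \emph{A forward-backward penalty scheme with inertial effects for monotone inclusions. Applications to convex bilevel programming}, Optimization 68 (2019), 1855--1880.

\bibitem{CP} P.L. Combettes, J.-C. Pesquet, \emph{Primal-dual splitting algorithm for solving inclusions with mixtures of composite, Lipschitzian, and parallel-sum type monotone operators}, Set-Valued Var. Anal. 20 (2012), 307--330.

\bibitem{GFJ} E. Ghadimi, H.R. Feyzmahdavian, M. Johansson, \emph{Global convergence of the heavy-ball method for convex optimization}, arXiv:1412.7457.

\bibitem{Opial} Z. Opial, \emph{Weak convergence of the sequence of successive approximations for nonexpansive mappings}, Bull. Amer. Math. Soc. 73 (1967), 591--597.

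\bibitem{Passty} G.B. Passty, \emph{Ergodic convergence to a zero of the sum of monotone operators in Hilbert space}, J. Math. Anal. Appl. 72 (1979), 383--390.

\bibitem{QPS} S. Qu, J. Peypouquet, M. Staudigl, \emph{Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization}, arXiv:2607.09495.

\bibitem{SS} M.V. Solodov, B.F. Svaiter, \emph{A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator}, Set-Valued Anal. 7 (1999), 323--345.

\bibitem{Tseng} P. Tseng, \emph{A modified forward-backward splitting method for maximal monotone mappings}, SIAM J. Control Optim. 38 (2000), 431--446.

\end{thebibliography}

\end{document}
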